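\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pn}[2]{\lVert #1\rVert_{(#2)}}

\title{On Entropy and Approximation Rates of\\ Path-Norm ReLU Networks in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a network may be arbitrarily wide, its capacity is governed by the size of its weights, and it is natural to ask what an additional layer buys. We answer this question for ReLU networks with two inputs and bounded path norm. With $L$ hidden layers, the unit ball has metric entropy $\eps^{-p_L}$ up to logarithmic factors, where $p_L=1-1/(2^{L+2}-3)$. The exponents are $\frac45,\frac{12}{13},\frac{28}{29},\dots$, of which only the first was known. We also find the optimal exponents for fitting arbitrary labels on a grid, for approximating H\"older functions under a norm constraint, and for regression. For instance, norm $K$ gives uniform error $K^{-2/3},K^{-6/7},K^{-14/15},\dots$ on Lipschitz functions. The constants and the powers of the logarithms do not depend on $L$, so the depth may grow. At accuracy $\eps$, the entropy saturates at depth $(1+o(1))\log_2\log(1/\eps)$, where it reaches that of all convex Lipschitz functions.
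\end{abstract}

\section{Introduction}
Bounds on the weights have been used to control neural networks since the work of Barron \cite{Bar93}. For ReLU networks a standard measure is the path norm \cite{NTS15}, which gives generalization bounds that do not involve the width \cite{GRS18}. Networks with $L$ hidden layers and path norm at most one generate the unit ball $\B_L$ of a Banach space \cite{EW20}. For $L=1$ this is the Barron space, whose entropy and approximation rates are well understood \cite{Bac17,SX24,YZ23}.

Much less is known for $L\ge2$. Nakhleh and Nowak \cite{NN26} point out the gap between the entropy lower bound inherited from $L=1$ and the general upper bound. With two inputs, these have exponents $4/5$ and $2$. There is a parallel gap in approximation theory. Yang and Zhou \cite{YZ23} conjectured that no fixed depth improves the norm that one hidden layer needs to approximate H\"older functions. The conjecture was recently disproved \cite{DS26}, which raises the question of the true exponent at each depth.

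We close both gaps, up to logarithmic factors, for networks with two inputs. This is the first dimension in which depth matters. Table~\ref{tab} compares the results.

\begin{table}[h]
\centering\small
\caption{Exponents for two inputs, ignoring logarithms. The entropy of $\B_L$ is $\eps^{-p}$, and the worst uniform error on Lipschitz functions at path norm $K$ is $K^{-q}$.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c||c|c|c|}
\hline
Paper & Hidden layers & Entropy & Approximation\\
\hline
\cite{SX24} & $L=1$ & $p=4/5$ & \\
\cite{JWY23} & $L\ge4$ & & $q\ge1/3$\\
\cite{YZ23} & $L\ge1$ & & $q\ge2/3$\\
\cite{NN26} & $L\ge 2$ & $4/5\le p\le2$ & \\
\cite{DS26} & $L\ge2$ & & $K^{-2/3}$ is not optimal\\
\hline
This paper & every $L$, uniformly & $p=1-\frac1{2^{L+2}-3}$ & $q=1-\frac1{2^{L+1}-1}$\\
\hline
\end{tabular}
\end{table}

To describe the mechanism, suppose that arbitrary labels on an $N\times N$ grid can be fitted with norm $N^{2+\gamma}$ at depth $L$. We show that the optimal excess exponent $\gamma$ becomes $\gamma/(2+2\gamma)$ at depth $L+1$. The two directions have separate causes.
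\begin{itemize}
\item A network is a difference of convex functions. Its creases therefore occupy few cells of any coarse grid, and only in those cells does a new neuron reveal the coarse part of its input. This limits what a layer can add.
\item A smooth function is a shallow network on each small cell. After all cells are bent by the same random curve, these local networks can share their neurons. The earlier layers then supply only one amplitude per cell to each shared unit. This attains the limit.
\end{itemize}

\subsection{Main Contributions}
\begin{itemize}
\item First, we bound the Gaussian width of the second differences of deep networks (Theorem~\ref{thm:width}) and give a matching construction for all smooth functions (Theorem~\ref{thm:rep}).
\item Second, we determine the exponents of interpolation, metric entropy, H\"older approximation and minimax regression at every depth (Theorems~\ref{thm:ent} and~\ref{thm:holder}, Corollary~\ref{cor:reg}). They also hold for data on a two-dimensional graph in a larger input space (Remark~\ref{rem:surface}).
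\item Third, our bounds are uniform in $L$. They locate the depth at which entropy and approximation rates saturate, and beyond that depth they are sharp up to constants (Corollary~\ref{cor:sat}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:back} fixes notation and collects the tools, and Section~\ref{sec:review} discusses earlier work. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

\section{Background}\label{sec:back}
\subsection{Basic setup}
Let $\Omega=[0,1]^2$ and $\sigma(t)=\max\{t,0\}$. The letters $C,c$ denote positive absolute constants, and a subscript shows any further dependence. In particular, they never depend on $L$. Lipschitz constants refer to the maximum norm on $\R^2$. We write $\Ent(\eps,T,X)$ for the logarithm of the least number of closed $\eps$-balls of the normed space $X$ that cover $T$.

For $0<\alpha\le3$ and $r=\lceil\alpha\rceil-1$, put
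\[
[f]_\alpha=\max_{|\beta|=r}\ \sup_{x\ne y}\frac{|\partial^\beta f(x)-\partial^\beta f(y)|}{\|x-y\|_\infty^{\alpha-r}}.
\]
The H\"older ball $\mathcal C^\alpha$ consists of the functions on $\R^2$ with $[f]_\alpha\le1$ and $|\partial^\beta f|\le1$ for $|\beta|\le r$.

\subsection{Neural Network Class}
\begin{definition}
Let $\NN_0=\{a_0+a_1x_1+a_2x_2:\ |a_0|+|a_1|+|a_2|\le1\}$ and
\[
\NN_{L+1}=\Big\{\sum_{k=1}^Wa_k\sigma(u_k):\ W\ge1,\ u_k\in\NN_L,\ \sum_k|a_k|\le1\Big\}.
\]
Let $\B_L$ be the closure of $\NN_L$ in $C(\Omega)$, and let $\pn fL=\inf\{K>0: f|_\Omega\in K\B_L\}$.
\end{definition}

Thus $K\NN_L$ is the class of networks with $L$ hidden layers, any width, and path norm at most $K$. By rescaling the neurons, it is also the norm-constrained class of \cite{JWY23} with unrestricted width. The set $\B_L$ is the unit ball of the neural tree space $\mathcal W^L$ of \cite{EW20}.

By induction, functions in $\NN_L$ are $1$-Lipschitz and bounded by $1$ on $\Omega$. Also,
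\[
\pn1L\le1,\qquad \pn{\sigma(f)}{L+1}\le\pn fL,\qquad \pn f{L+1}\le\pn fL\quad(L\ge1),
\]
where the last inequality uses $\sigma\circ\sigma=\sigma$. Since $\B_L$ is closed, convex and symmetric, the triangle inequality for $\pn\cdot L$ extends to series and integrals. Taylor's formula on $[-2,2]$ then gives, for a unit vector $\omega$ and $g\in C^2(\R)$,
\begin{equation}\label{eq:ridge}
\pn{g(\omega\cdot x)}1\le C\Big(|g(-2)|+|g'(-2)|+\int_{-2}^2|g''|\Big).
\end{equation}

\subsection{Dyadic second differences}
Let $\G_j=2^{-j}\Z^2\cap\Omega$ and $\G_j^\circ=\G_j\setminus\G_{j-1}$. Let $\mathcal Q_i$ be the set of closed dyadic squares of side $2^{-i}$ in $\Omega$. For $x\in\G_j^\circ$, let $v\in\{0,1\}^2$ be the vector of parities of $2^jx$. The points $x^\pm=x\pm2^{-j}v$ lie in $\G_{j-1}$, and we define
\[
\Delta_jf(x)=f(x)-\tfrac12\big(f(x^+)+f(x^-)\big),\qquad x\in\G_j^\circ .
\]
If $x\in R\in\mathcal Q_i$ and $i<j$, then $x^\pm\in R$. Induction on $j$ therefore gives
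\begin{equation}\label{eq:recon}
\max_{\G_j\cap R}|f|\le\max_{\G_i\cap R}|f|+\sum_{k=i+1}^j\|\Delta_kf\|_\infty ,\qquad R\in\mathcal Q_i .
\end{equation}

\subsection{Gaussian width and ridge expansions}
For bounded $T\subset\R^n$, let $w(T)=E\sup_{a\in T}\langle g,a\rangle$, where $g$ is a standard Gaussian vector. The inequalities of Sudakov and Dudley \cite[Chapter 5]{Wai19} state that, for $t,t_0>0$,
\begin{equation}\label{eq:SD}
\Ent(t,T,\ell_2)\le\frac{Cw(T)^2}{t^2},\qquad
w(T)\le Ct_0\sqrt n+C\int_{t_0}^\infty\sqrt{\Ent(t,T,\ell_2)}\,dt .
\end{equation}

Let $\Lambda$ be the Fourier multiplier $|\xi|$ on the line:
\begin{equation}\label{eq:Lambda}
\Lambda r(c)=\frac1\pi\int_0^\infty\frac{2r(c)-r(c+y)-r(c-y)}{y^2}\,dy,\qquad \|\Lambda r\|_\infty\le C\|r\|_{C^2}.
\end{equation}
For $\Psi\in C_c^\infty(\R^2)$ we use two forms of Radon's inversion formula:
\begin{align}
\Psi(z)&=\int_{S^1}g_\omega(\omega\cdot z)\,d\omega, & g_\omega&=\frac{\Lambda r_\omega}{4\pi}, & r_\omega(c)&=\int_\R\Psi(c\omega+t\omega^\perp)\,dt,\label{eq:radon}\\
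\Psi(z)&=\int_\R g_b(z_2-bz_1)\,db, & g_b&=\frac{\Lambda r_b}{2\pi}, & r_b(c)&=\int_\R\Psi(t,bt+c)\,dt.\label{eq:slope}
\end{align}
They are Fourier inversion in the coordinates $\xi=\lambda\omega$ and $\xi=(-b\lambda,\lambda)$, respectively.

\section{Review of existing works}\label{sec:review}
\subsection{Results on one hidden layer}
With $d$ inputs, the $L^2$ entropy of the Barron ball has order $\eps^{-2d/(d+3)}$ \cite{SX24}. The Barron space contains the Sobolev space $H^{(d+3)/2}$ \cite{MSX24}. For $\alpha<(d+3)/2$, norm $K$ approximates $\alpha$-H\"older functions with error $O(K^{-2\alpha/(d+3-2\alpha)})$ \cite{YZ23}. Hence the exponents we obtain for $L=1$ are not new. The description of the Barron norm through the Radon transform is due to \cite{OWSS20}.

\subsection{Results on deep networks}
A pyramid function separates two hidden layers from one \cite{OWSS20}. Jiao, Wang and Yang \cite{JWY23} prove the approximation bound $O(K^{-\alpha/(d+1)})$. They also prove a lower bound of order $(K\sqrt L)^{-2\alpha/(d-2\alpha)}$ for $2\alpha<d$, which in the plane does not reach Lipschitz functions.

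The closest works are \cite{NN26} and \cite{DS26}. The first places the entropy exponent between $2d/(d+3)$ and $2$, and shows that with one input, depth changes the ball by at most a constant factor. The second shows that every fixed $L\ge2$ improves on the shallow approximation rate. We know of no matching bounds in the plane for any $L\ge2$.

\subsection{Techniques from other works}
That ReLU networks are differences of convex functions is well known \cite{ZNL18}. Ko, Suh and Huo \cite[Lemma 4.2]{KSH23} combine local one-hidden-layer networks by a partition of unity and a multiplication network. Proposition~\ref{prop:layer} uses this device with a growing number of pieces, which have to share their neurons for the norm to stay small. Lemma~\ref{lem:curve} is an analogue, for curves of small total curvature, of Davie's estimate for integrals along Brownian paths \cite{Dav07}. Its passage from conditional second moments to exponential tails is the John--Nirenberg argument; see \cite{Le22}.

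\section{Main Results}\label{sec:main}
For $L\ge1$, put
\[
\gamma_L=\frac1{2^{L+1}-2},\qquad s_L=2+\gamma_L,\qquad p_L=\frac2{s_L}=1-\frac1{2^{L+2}-3},\qquad \ell_L(N)=1+\gamma_L\log N .
\]
Then $\gamma_1=1/2$, $2^{-L-1}\le\gamma_L\le2^{-L}$, and
\begin{equation}\label{eq:gamma}
2\gamma_{L+1}=\frac{\gamma_L}{1+\gamma_L}.
\end{equation}

\subsection{Gaussian width bound}
Write $w_L(j)=w(\{\Delta_jf:f\in\NN_L\})$. Replacing $\NN_L$ by $\B_L$ does not change this number.

\begin{theorem}\label{thm:width}
For all $L,j\ge1$, we have $w_L(j)\le Cj^52^{-\gamma_Lj}$.
\end{theorem}

\subsection{Representation of smooth functions}
The construction uses the following random curve. Fix a smooth $\tilde\sigma$ with $0\le\tilde\sigma\le\sigma$ and $\tilde\sigma(t)=t$ for $t\ge1$. Let $Z_1,Z_2,\dots$ be independent, with a fixed smooth density $\varrho$ supported in $[-1,1]$. Let $\nu(j)$ be the largest power of two that divides $j$. For an integer $m\ge2$, define
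\begin{equation}\label{eq:curve}
\Gamma(t)=\frac1m\sum_{j=1}^m\nu(j)Z_j\,\tilde\sigma(t-j).
\end{equation}
Its total curvature is only $O(\log m)$. Nevertheless, integrals of a vertical derivative along it show square-root cancellation.

\begin{lemma}\label{lem:curve}
Let $H$ be a smooth function on $\R^2$ with $|H|,|\partial_2H|,|\partial_2^2H|\le1$. With probability at least $0.999$,
\[
\Big|\int_0^T\partial_2H\big(t,\Gamma(t)+bt+c\big)\,dt\Big|\le C\sqrt m\,\log^2m
\]
for all $0\le T\le m$, $|b|\le m$ and $|c|\le13m^2$.
\end{lemma}

Call $F$ a \emph{wave} if $F=\partial_i^5H$ for some $i\in\{1,2\}$ and some smooth $H$ with $\|\partial^\beta H\|_\infty\le2^{|\beta|}$ for all $\beta$. For $N\ge1$, let
\[
\Theta_L(N)=\sup\big\{\pn aL:\ a:\R^2\to[-1,1],\ [a]_3\le N^3\big\}.
\]

\begin{proposition}\label{prop:layer}
For every wave $F$, every $L\ge1$, and every integer $m$ with $2\le m\le N$,
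\[
\pn{F(N\,\cdot)}{L+1}\le C\sqrt m\,(\log m)^5\big(N^2+m\,\Theta_L(N/m)\big).
\]
\end{proposition}

\begin{theorem}\label{thm:rep}
For all $L\ge1$, all $N\ge1$ and every wave $F$, both $\pn{F(N\,\cdot)}L$ and $\Theta_L(N)$ are at most $CN^{s_L}\ell_L(N)^{10}$.
\end{theorem}

\subsection{Interpolation and metric entropy}
\begin{theorem}\label{thm:ent}
Let $L\ge1$.
\begin{enumerate}
\item[(a)] Let $N=2^j\ge2$. Every $y:\G_j\to[-1,1]$ is interpolated by some $f$ with
\[
\pn fL\le CN^{s_L}\ell_L(N)^{10}.
\]
There is such a $y$ for which every $f$ with $\max_{\G_j}|f-y|\le1/4$ satisfies
\[
\pn fL\ge c\max\{N^2,\ N^{s_L}(\log N)^{-5}\}.
\]
\item[(b)] For $0<\eps\le c$ and $1\le q\le\infty$,
\[
c\,\eps^{-p_L}\ell_L(1/\eps)^{-10}\le\Ent\big(\eps,\B_L,L^q(\Omega)\big)\le C\min\big\{\eps^{-1},\ \eps^{-p_L}\log^8(1/\eps)\big\}.
\]
\end{enumerate}
\end{theorem}

\subsection{Approximation of H\"older functions}
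The norm needed for accuracy $\eps$ is
\[
K_{L,\alpha}(\eps)=\sup_{f\in\mathcal C^\alpha}\inf\big\{\pn gL:\ \|f-g\|_{C(\Omega)}\le\eps\big\}.
\]

\begin{theorem}\label{thm:holder}
Let $L\ge1$. If $0<\alpha<s_L$ and $0<\eps\le c_\alpha$, then
\[
c_\alpha\,\eps^{-(s_L-\alpha)/\alpha}\log^{-5}(1/\eps)\le K_{L,\alpha}(\eps)\le C_\alpha\,\eps^{-(s_L-\alpha)/\alpha}\log^{11}(1/\eps).
\]
If $s_L<\alpha\le3$, then $\sup_{f\in\mathcal C^\alpha}\pn fL<\infty$.
\end{theorem}

The smoothness above which a fixed norm suffices for every accuracy is thus $\frac52,\frac{13}6,\frac{29}{14},\dots$ for $L=1,2,3,\dots$. Each layer lowers it, and it never reaches $2$. At a given accuracy, however, only finitely many layers are useful.

\begin{corollary}\label{cor:sat}
Let $0<\alpha<2$ and $0<\eps\le c_\alpha$. If $L\ge\log_2\log(1/\eps)$, then
\[
\Ent(\eps,\B_L,L^\infty)\asymp\eps^{-1}\qquad\text{and}\qquad K_{L,\alpha}(\eps)\asymp\eps^{-(2-\alpha)/\alpha},
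\]
with constants depending only on $\alpha$. Conversely, if either relation holds for $L=L(\eps)$ as $\eps\to0$, then
\[
L\ge\log_2\log(1/\eps)-\log_2\log\log(1/\eps)-O(1).
\]
\end{corollary}

\subsection{Minimax Rate}
\begin{corollary}\label{cor:reg}
Suppose we observe $n\ge2$ independent copies of $(X,f(X)+\xi)$, where $X$ is uniform on $\Omega$ and $\xi$ is an independent standard Gaussian. For every $L\ge1$,
\[
c\,n^{-\frac2{2+p_L}}(\log n)^{-20}\le\inf_{\widehat f}\sup_{f\in\B_L}E\|\widehat f-f\|_{L^2(\Omega)}^2\le C\,n^{-\frac2{2+p_L}}(\log n)^8 .
\]
\end{corollary}

\begin{remark}\label{rem:surface}
Let $\Phi_1,\dots,\Phi_D$ be differences of convex Lipschitz functions on $\R^2$, and give the network the input $(x,\Phi_1(x),\dots,\Phi_D(x))$. This covers data on any $C^2$ graph over $\Omega$. All results of this section remain true, with constants that depend on $\Phi$ but not on $L$.
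\end{remark}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:width}}
\begin{lemma}\label{lem:dc}
Every $f\in\NN_L$ equals $U-U'$, where $U,U'$ are convex and $1$-Lipschitz on $\R^2$ and bounded by $1$ on $\Omega$. Moreover, for $0\le i<j$,
\begin{equation}\label{eq:sparse}
\sum_{R\in\mathcal Q_i}\ \max_{R\cap\G_j^\circ}|\Delta_jf|\le64\cdot2^{i-j},\qquad\|\Delta_jf\|_1\le160 .
\end{equation}
\end{lemma}
\begin{proof}
The first claim is clear for $L=0$. It is preserved by absolutely convex combinations, and also by $\sigma$, because $\sigma(U-U')=\max\{U,U'\}-U'$.

Let $S=U+U'$, so that $|\Delta_jf|\le|\Delta_jS|$. Put $r=2^{-i}$ and $h=2^{-j}\le r/2$. For $R\in\mathcal Q_i$ with center $x_R$, let
\[
\delta_R=\sum_{k=1}^2\big(S(x_R+2re_k)+S(x_R-2re_k)-2S(x_R)\big).
\]
Let $\tilde S\ge0$ be $S$ minus a supporting affine function at $x_R$. Then $\delta_R$ is the sum of the values of $\tilde S$ at the four points $x_R\pm2re_k$. By convexity, $0\le\tilde S\le\delta_R$ on their convex hull, which contains $\{\|x-x_R\|_\infty\le r\}$. For $x\in R$ and $v\in\{0,1\}^2$, the function
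\[
t\mapsto\tfrac12\big(\tilde S(x+tv)+\tilde S(x-tv)\big)-\tilde S(x)
\]
is convex and nonnegative, vanishes at $0$, and is at most $\delta_R$ at $r/2$. Hence $|\Delta_jS|\le(2h/r)\delta_R$ on $R\cap\G_j^\circ$.

Along a row of squares in direction $e_k$, the $k$th terms of $\delta_R$ telescope to at most four increments of $S$ over a distance $2r$. Each increment is at most $4r$. There are $1/r$ rows in each direction, so $\sum_R\delta_R\le32$. This proves the first inequality in \eqref{eq:sparse}. The second follows by taking $i=j-1$, when each $R$ contains five points of $\G_j^\circ$.
\end{proof}

\begin{lemma}\label{lem:linf}
For bounded $T\subset\R^n$ and $\tau>0$, we have $\Ent(\tau,T,\ell_\infty)\le C\tau^{-1}w(T)\log(2n+1)$.
\end{lemma}
\begin{proof}
We may assume $w=w(T)>0$. By \eqref{eq:SD}, $T$ is covered by $e^{Cw/\tau}$ Euclidean balls of radius $\sqrt{w\tau}$. Round the displacement from the center toward zero, coordinatewise, to a vector $\tau k$ with $k\in\Z^n$. Then $\|k\|_1\le\|k\|_2^2\le w/\tau$, and there are at most $(2n+1)^{w/\tau}$ such $k$.
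\end{proof}

\begin{lemma}\label{lem:rec}
For $L\ge0$ and $0\le i<j$,
\[
w_{L+1}(j)^2\le Cj^4M,\qquad\text{where }M=2^{i-j}+\sum_{k=i+1}^jw_L(k).
\]
\end{lemma}
\begin{proof}
Let $A=\{\Delta_j\sigma(u):u\in\NN_L\}$. Its absolutely convex hull is $\Delta_j\NN_{L+1}$, and $0\in A$. Thus $w_{L+1}(j)\le2w(A)$.

Fix $t\in[4^{-j},160]$ and let $\tau=(t/160)^2$. To each $u\in\NN_L$ we attach a record with two parts.
\begin{enumerate}
\item The list of squares $R\in\mathcal Q_i$ with $\max_{R\cap\G_j^\circ}|\Delta_j\sigma(u)|>\tau$, together with the values of $u$ at their corners, rounded down to multiples of $\tau$.
\item For each $i<k\le j$, a ball containing $\Delta_ku$, taken from a fixed minimal $\ell_\infty$ cover of $\Delta_k\NN_L$ of radius $\tau/j$.
\end{enumerate}
By \eqref{eq:sparse} applied to $\sigma(u)$, the list has at most $64\cdot2^{i-j}/\tau$ entries. Each entry has at most $2^{Cj}$ possible values. Together with Lemma~\ref{lem:linf}, this shows that the logarithm of the number of records is at most $Cj^2M/\tau$.

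Suppose $u$ and $u'$ have the same record, and let $a,a'\in A$ be their images. On an unlisted square, $|a-a'|\le2\tau$. On a listed square $R$, \eqref{eq:recon} gives $|u-u'|\le3\tau$ on $\G_j\cap R$, so $|a-a'|\le6\tau$ there. Therefore
\[
\|a-a'\|_2^2\le\|a-a'\|_\infty\|a-a'\|_1\le6\tau\cdot320\le t^2 .
\]
We have shown that $\Ent(t,A,\ell_2)\le Cj^2M/t^2$. For $t\ge160$ this entropy is zero. Dudley's bound with $t_0=4^{-j}$ gives $w(A)\le C2^{-j}+Cj^2\sqrt M$, and $2^{-j}\le\sqrt M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
We show that $w_L(j)\le Bj^52^{-\gamma_Lj}$ for a large absolute constant $B$. Since $w_0=0$, Lemma~\ref{lem:rec} with $i=0$ gives the case $L=1$.

Assume the bound for $L$, and take $i=\lfloor j/(1+\gamma_L)\rfloor<j$. By \eqref{eq:gamma}, the number $2^{i-j}$ and the numbers $2^{-\gamma_Lk}$ with $k>i$ are all at most $2^{-2\gamma_{L+1}j}$. Hence
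\[
w_{L+1}(j)^2\le Cj^4(1+Bj^6)\,2^{-2\gamma_{L+1}j}\le B^2j^{10}\,2^{-2\gamma_{L+1}j},
\]
provided $B\ge\max\{1,2C\}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:curve}}
Fix $b$ and $c$. Write
\[
Y(t)=\partial_2H(t,\Gamma(t)+bt+c),\qquad S_k=\int_0^kY(t)\,dt,
\]
and let $\mathcal F_i$ be generated by the $Z_j$ with $j<i$. Then $S_k$ is $\mathcal F_k$-measurable and $|S_{k+1}-S_k|\le1$. We use the following property of $\nu$: an interval $(x,x+l]$ with $x\ge0$ and $l\ge1$ contains an integer $j$ with $\nu(j)\ge l/2$.

\medskip\noindent\textbf{Step 1: correlations.}
Let $i<s<t\le m$ with $i\ge0$ an integer, and put $a=s-i$ and $\tau=t-s$. We claim that
\begin{equation}\label{eq:cov}
\big|E[Y(s)Y(t)\mid\mathcal F_i]\big|\le C\min\Big\{1,\frac m{\tau^2}\Big\}\min\Big\{1,\frac m{a^2}+\frac m{a\tau}\Big\}.
\end{equation}

If $\tau\ge4$, choose $j_3\in(s,s+\tau/2]$ with $\nu(j_3)\ge\tau/4$. The variable $Z_{j_3}$ does not affect $Y(s)$, and its coefficient in $\Gamma(t)$ is some $\theta\ge\tau^2/(8m)$. Let $\Gamma^\circ=\Gamma(t)-\theta Z_{j_3}$. Averaging over $Z_{j_3}$ replaces $Y(t)$ by $\Xi(\Gamma^\circ)$, where
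\[
\Xi(y)=\int\partial_2H(t,y+\theta z+bt+c)\varrho(z)\,dz=-\frac1\theta\int H(t,y+\theta z+bt+c)\varrho'(z)\,dz .
\]
So $|\Xi|\le C\min\{1,m/\tau^2\}$. If $\tau<4$, the same bound holds with $\Gamma^\circ=\Gamma(t)$ and $\Xi(y)=\partial_2H(t,y+bt+c)$. This proves \eqref{eq:cov} without its last factor, which suffices when $a<8$.

If $a\ge8$, choose $j_1\in(i,i+a/4]$ and $j_2\in(i+a/2,i+3a/4]$ with $\nu(j_1),\nu(j_2)\ge a/8$. Let $\partial_v=v_1\,\partial/\partial Z_{j_1}+v_2\,\partial/\partial Z_{j_2}$, where
\[
v_1=\frac{m\,(t-j_2)}{\nu(j_1)\,\tau\,(j_2-j_1)},\qquad v_2=-\frac{m\,(t-j_1)}{\nu(j_2)\,\tau\,(j_2-j_1)} .
\]
Since $s-j_2\ge1$, direct substitution gives $\partial_v\Gamma(s)=1$ and $\partial_v\Gamma^\circ=0$. Consequently,
\[
Y(s)\,\Xi(\Gamma^\circ)=\partial_v\big[H(s,\Gamma(s)+bs+c)\,\Xi(\Gamma^\circ)\big].
\]
Integration by parts in $Z_{j_1}$ and $Z_{j_2}$ bounds the conditional expectation by $(|v_1|+|v_2|)\|\varrho'\|_{L^1}\|\Xi\|_\infty$. As $|v_k|\le32m(a+\tau)/(a^2\tau)$, this proves \eqref{eq:cov}.

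\medskip\noindent\textbf{Step 2: second moments.}
The right side of \eqref{eq:cov} is at most
\[
C\min\{1,m/\tau^2\}\min\{1,m/a^2\}+C\min\{1,m/(a\tau)\}.
\]
Over $(a,\tau)\in[0,m]^2$, the first term integrates to at most $Cm$ and the second to at most $C(2m+m\log^2m)$. Thus, with $A_0=C\sqrt m\log m\ge1$,
\[
E[(S_m-S_i)^2\mid\mathcal F_i]\le A_0^2,\qquad 0\le i\le m .
\]

\noindent\textbf{Step 3: tails.}
The martingale $M_k=E[S_m\mid\mathcal F_k]$ satisfies $|M_k-S_k|\le A_0$. Doob's inequality for $(M_k-S_i)_{k\ge i}$ gives
\[
P\Big(\max_{i\le k\le m}|S_k-S_i|>3A_0\ \Big|\ \mathcal F_i\Big)\le\tfrac14 .
\]
Apply this at the successive stopping times at which $S$ has moved by more than $3A_0$ since the previous one. Each such move is at most $4A_0$. Hence $P(\max_k|S_k|>4A_0r)\le4^{-r}$ for every integer $r\ge1$.

Finally, take a union bound over the at most $Cm^6$ pairs $(b,c)\in m^{-2}\Z\times m^{-1}\Z$ in the stated range, with $r=\lceil C\log m\rceil$. Rounding $(b,c)$ to this grid moves the curve by at most $2/m$ on $[0,m]$, and so changes the integral by at most $2$. Rounding $T$ to an integer changes it by at most $1$. \qed

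\subsection{Proof of Proposition~\ref{prop:layer}}
We first show that one layer can multiply an amplitude by a bump, at a cost that is additive in the two norms.

\begin{lemma}\label{lem:prod}
Let $\psi$ be smooth and supported in $[-1,1]$, and let $|a|\le1$ on $\Omega$. Then
\[
\pn{a\,\psi(u)}{L+1}\le C\|\psi\|_{C^4}\big(1+\pn aL+\pn uL\big).
\]
\end{lemma}
\begin{proof}
Assume $\|\psi\|_{C^4}=1$. Let $\Psi(y)=\psi_0(y_1)\psi(y_2)$, where $\psi_0\in C_c^\infty((-2,2))$ is fixed and equals the identity on $[-1,1]$. In \eqref{eq:radon}, $r_\omega$ is supported in $[-3,3]$ and $\|r_\omega\|_{C^4}\le C$. By \eqref{eq:Lambda}, $\|g_\omega\|_{C^2}\le C$. For $|c|\ge4$, $g_\omega(c)$ is a constant multiple of $\int r_\omega(y)(c-y)^{-2}dy$. Hence $|g_\omega^{(q)}(c)|\le C(1+|c|)^{-2-q}$ for $q\le2$, and $g_\omega(t)=\int_\R g_\omega''(c)\sigma(t-c)\,dc$. It follows that
\[
a\,\psi(u)=\Psi(a,u)=\int_{S^1}\int_\R g_\omega''(c)\,\sigma(\omega_1a+\omega_2u-c)\,dc\,d\omega .
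\]
The neuron in the integral has norm at most $\pn aL+\pn uL+|c|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:layer}]
By symmetry, assume $F=\partial_2^5H$. Let $V=1+\log_2m\le m$. Since $m^{-1}\sum_{j\le m}\nu(j)\le V$, we have $|\Gamma(t)|\le V|t|$. For the same reason, each of $\Gamma',\dots,\Gamma^{(4)}$ has supremum and total variation at most $CV$.

\medskip\noindent\textbf{Step 1: cells.}
Fix $\zeta\in C_c^\infty((0,1)^2)$ with $\sum_{k\in\Z^2}\zeta(z-k/2)=1$. Write $H(z)=\sum_k\zeta(z/m-k/2)H(z)$, and sort the indices $k$ by their residues modulo $10$. This expresses $F(Nx)$ as a sum of $100$ functions of the form
\begin{equation}\label{eq:cells}
f(x)=\sum_{k\in\Z^2}\partial_2^5H_k(z-5mk),\qquad z=Nx-z_0 .
\end{equation}
Here $z_0$ is a fixed shift, each $H_k$ is supported in $[0,m]^2$, and $\|\partial^\beta H_k\|_\infty\le C_\beta$. It suffices to bound $\pn f{L+1}$.

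\medskip\noindent\textbf{Step 2: a curved ridge expansion in each cell.}
Let $J_k$ be the result of applying $\Lambda$ to $H_k$ in the second variable. It vanishes for $z_1\notin[0,m]$, and $\|\partial^\beta J_k\|_\infty\le C_\beta$ by \eqref{eq:Lambda}. Apply \eqref{eq:slope} to $\Psi(z)=(\partial_2^5H_k)(z_1,z_2+\Gamma(z_1))$. For every realization of $\Gamma$ we obtain
\begin{equation}\label{eq:local}
\partial_2^5H_k(z)=\int_\R g_{k,b}\big(z_2-\Gamma(z_1)-bz_1\big)\,db,
\end{equation}
where, for all $q\ge0$,
\begin{equation}\label{eq:profile}
g_{k,b}^{(q)}(c)=\frac1{2\pi}\int_0^m(\partial_2^{5+q}J_k)\big(t,\Gamma(t)+bt+c\big)\,dt .
\end{equation}

We also need decay in $b$. If $G$ is smooth and vanishes for $z_1\notin[0,m]$, then $(\partial_1+b\partial_2)G$ integrates to zero along each line of slope $b$. Applying this four times shows that $b^4\partial_2^4G$ and $\partial_1^4G$ have the same integral along such a line. Take $G(z)=(\partial_2^{1+q}J_k)(z_1,z_2+\Gamma(z_1))$. The chain rule gives
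\begin{equation}\label{eq:decay}
b^4g_{k,b}^{(q)}(c)=\sum_{|\beta|\le4}\int_0^mP_\beta(t)\,(\partial_2^{1+q}\partial^\beta J_k)\big(t,\Gamma(t)+bt+c\big)\,dt .
\end{equation}
Each $P_\beta$ is a fixed polynomial of degree at most four in $\Gamma',\dots,\Gamma^{(4)}$. Its supremum and total variation are therefore at most $CV^4$.

\medskip\noindent\textbf{Step 3: discarding bad realizations.}
Let $\mathcal E_k$ be the event that the conclusion of Lemma~\ref{lem:curve} holds for each of the $66$ functions $\partial^\beta J_k$ with $|\beta|\le10$, after division by a suitable constant. Then $P(\mathcal E_k)\ge1/2$. Define
\[
\tilde g_{k,b}=\frac{\mathbf 1_{\mathcal E_k}}{P(\mathcal E_k)}\,g_{k,b},\qquad R_b=6m(V+|b|).
\]
All cells use the same curve. We do not need the events $\mathcal E_k$ to occur together.

For all $k$, all $q\le6$ and all $|c|\le R_b+2$, we claim that $|\tilde g_{k,b}^{(q)}(c)|\le A_b$, where
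\[
A_b=\begin{cases}C\sqrt m\,(\log m)^2\min\{1,V^4/b^4\},&|b|\le m,\\ CmV^4/b^4,&|b|>m.\end{cases}
\]
For $|b|\le m$ we have $R_b+2\le13m^2$, so Lemma~\ref{lem:curve} applies on $\mathcal E_k$. It bounds \eqref{eq:profile} directly, and it bounds \eqref{eq:decay} after one integration by parts against $P_\beta$. For $|b|>m$, bound the integrands in \eqref{eq:decay} by $CV^4$. This proves the claim. Note that
\begin{equation}\label{eq:intA}
\int_\R A_b\,(V+|b|)^2\,db\le C\sqrt m\,(\log m)^2V^3+CV^4\le C\sqrt m\,(\log m)^5 .
\end{equation}

\noindent\textbf{Step 4: one argument for all cells.}
Fix $\kappa\in C_c^\infty((-2,3))$ with $0\le\kappa\le1$ and $\kappa=1$ on $[-1,2]$. Let $h_1$ and $h_2$ be the $5m$-periodic extensions from $[-2m,3m]$ of $\kappa(t/m)(\Gamma(t)+bt)$ and $\kappa(t/m)\,t$, respectively. Put
\[
u_b(x)=h_2(z_2)-h_1(z_1),\qquad z=Nx-z_0 .
\]
Whenever $z'=z-5mk\in[-m,2m]^2$, we have $u_b(x)=z_2'-\Gamma(z_1')-bz_1'$. Also $|u_b|\le R_b$ everywhere. Both $|h_i'|$ and the integral of $|h_i''|$ over a period are at most $C(V+|b|)$. Since $m\le N$, \eqref{eq:ridge} gives, for $|r|\le R_b+1$,
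\begin{equation}\label{eq:carrier}
\pn{u_b-r}L\le\pn{u_b-r}1\le C(V+|b|)\,N^2/m .
\end{equation}

\noindent\textbf{Step 5: gluing.}
Fix $\chi\in C_c^\infty((-1,2)^2)$ with $0\le\chi\le1$ and $\chi=1$ on $[0,1]^2$. The functions $\chi_k(x)=\chi(z/m-5k)$ have disjoint supports. The left side of \eqref{eq:local} is not random and is supported in $[0,m]^2$. Hence \eqref{eq:cells} and \eqref{eq:local} give the exact identity
\begin{equation}\label{eq:glue}
f=E\int_\R f_b\,db,\qquad f_b=\sum_k\chi_k\,\tilde g_{k,b}(u_b).
\end{equation}

Fix a smooth $\vartheta$ supported in $[-1,1]$ with $\sum_{r\in\Z}\vartheta(t-r)^2=1$. Let $\psi_l(t)=\vartheta(t)(\cos lt+\sin lt)$ for $l\in\Z$. Expand $\vartheta(t)\tilde g_{k,b}(t+r)$ in a Fourier series on $[-\pi,\pi]$ and multiply by $\vartheta(t)$. For $|t|\le R_b$ this yields
\[
\tilde g_{k,b}(t)=CA_b\sum_{|r|\le R_b+1}\ \sum_{l\in\Z}(1+|l|)^{-6}a_{k,r,l}\,\psi_l(t-r),\qquad|a_{k,r,l}|\le1 .
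\]
Therefore
\[
f_b=CA_b\sum_{|r|\le R_b+1}\ \sum_{l\in\Z}(1+|l|)^{-6}\,a_{r,l}\,\psi_l(u_b-r),\qquad a_{r,l}=\sum_ka_{k,r,l}\chi_k .
\]
Only the amplitudes $a_{r,l}$ distinguish between the cells. They satisfy $|a_{r,l}|\le1$ and $[a_{r,l}]_3\le C(N/m)^3$, so $\pn{a_{r,l}}L\le C\Theta_L(N/m)$. Moreover, $\|\psi_l\|_{C^4}\le C(1+|l|)^4$. Lemma~\ref{lem:prod} and \eqref{eq:carrier} now give
\[
\pn{f_b}{L+1}\le CA_bR_b\Big(\Theta_L(N/m)+(V+|b|)\frac{N^2}m\Big)\le CA_b(V+|b|)^2\big(m\,\Theta_L(N/m)+N^2\big).
\]
Insert this in \eqref{eq:glue} and use \eqref{eq:intA}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rep}}
The first lemma is a case of the Sobolev embedding in \cite{MSX24}. We include its short proof.

\begin{lemma}\label{lem:base}
If $F$ is smooth and $N\ge1$, then $\pn{F(N\,\cdot)}1\le CN^{5/2}\|F\|_{C^3}$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:radon} to $\Psi(x)=\chi(x)F(Nx)$, with $\chi$ as above. By \eqref{eq:ridge}, the ridge function $g_\omega(\omega\cdot x)$ has norm at most $C\|g_\omega\|_{H^2(\R)}$. Since $\widehat g_\omega(\lambda)=|\lambda|\widehat\Psi(\lambda\omega)/(4\pi)$,
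\[
\int_{S^1}\|g_\omega\|_{H^2}^2\,d\omega\le C\int|\xi|(1+|\xi|^2)^2|\widehat\Psi(\xi)|^2\,d\xi\le C\|\Psi\|_{H^2}\|\Psi\|_{H^3}\le CN^5\|F\|_{C^3}^2 .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:LP}
Let $0<\alpha\le3$, $\|f\|_\infty\le1$ and $[f]_\alpha<\infty$. Then
\[
f=f_0+\sum_{j\ge1}\sum_{i=1}^2c_jF_{j,i}(2^j\,\cdot),\qquad c_j=C\min\{1,2^{-j\alpha}[f]_\alpha\},
\]
where the $F_{j,i}$ are waves, $\pn{f_0}1\le C$, and the series converges uniformly.
\end{lemma}
\begin{proof}
Let $\eta$ be smooth, even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $P_j$ be the Fourier multiplier $\eta(2^{-j}\xi_1)\eta(2^{-j}\xi_2)$. Then $P_jf\to f$ uniformly, and Lemma~\ref{lem:base} applies to $f_0=P_0f$. The symbol of $P_j-P_{j-1}$ is $(\mu_1+\mu_2)(2^{-j}\xi)$, where
\[
\mu_1(\xi)=(\eta(\xi_1)-\eta(2\xi_1))\,\eta(\xi_2),\qquad\mu_2(\xi)=\eta(2\xi_1)\,(\eta(\xi_2)-\eta(2\xi_2)).
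\]
As $\mu_i$ vanishes for $|\xi_i|\le1/2$, it is the Fourier transform of $\partial_i^5k_i$ for a real Schwartz function $k_i$ whose moments all vanish. Put $H_{j,i}=k_i*f(2^{-j}\,\cdot)$. Then $(P_j-P_{j-1})f=\sum_i(\partial_i^5H_{j,i})(2^j\,\cdot)$. Young's inequality and Taylor's formula give $\|H_{j,i}\|_\infty\le c_j$. The spectrum of $H_{j,i}$ lies in $[-2,2]^2$, so Bernstein's inequality gives $\|\partial^\beta H_{j,i}\|_\infty\le2^{|\beta|}c_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Let $\lambda_L(N)=N^{\gamma_L}\ell_L(N)^{10}$. For a large absolute constant $B\ge2$, we prove by induction on $L$ that
\begin{equation}\label{eq:IH}
\pn{F(N\,\cdot)}L\le BN^2\lambda_L(N)\qquad\text{for all waves $F$ and all }N\ge1 .
\end{equation}
The function $\lambda_L$ is increasing, and $\lambda_L(tN)\le t^{1/2}(1+\log t)^{10}\lambda_L(N)$ for $t\ge1$. So \eqref{eq:IH} and Lemma~\ref{lem:LP} with $\alpha=3$ imply
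\begin{equation}\label{eq:Theta}
\Theta_L(N)\le C+CB\sum_{j\ge1}\min\{1,(N/2^j)^3\}\,4^j\lambda_L(2^j)\le CBN^2\lambda_L(N),
\end{equation}
which is the second assertion of the theorem.

Lemma~\ref{lem:base} gives \eqref{eq:IH} for $L=1$. Assume it for $L$, and put
\[
y=N^{2\gamma_{L+1}},\qquad\ell=\ell_{L+1}(N),\qquad m=\lceil By\ell^{10}\rceil .
\]
Suppose first that $m\le N$. By \eqref{eq:gamma}, $(N/m)^{\gamma_L}\le(N/y)^{\gamma_L}=y$, and hence $\lambda_L(N/m)\le y(2\ell)^{10}$. Then \eqref{eq:Theta} gives $m\,\Theta_L(N/m)\le CN^2$, with $C$ independent of $B$. Proposition~\ref{prop:layer} yields
\[
\pn{F(N\,\cdot)}{L+1}\le CN^2\sqrt m\,(\log m)^5 .
\]
If $m>N$, the same bound follows from Lemma~\ref{lem:base}. Since $\log m\le C\ell\log B$, in both cases
\[
\pn{F(N\,\cdot)}{L+1}\le C\sqrt B\,(\log B)^5\,N^2\lambda_{L+1}(N).
\]
Choosing $B$ with $C\sqrt B(\log B)^5\le B$ closes the induction.
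\end{proof}

\subsection{Proof of Theorem~\ref{thm:ent}}
Fix $\varphi\in C_c^\infty((-\frac12,\frac12)^2)$ with $0\le\varphi\le\varphi(0)=1$. For $N=2^j$ and $y:\G_j\to[-1,1]$, let
\[
f_y(x)=\sum_{z\in\G_j}y(z)\,\varphi(N(x-z)).
\]

\noindent\textbf{Part (a).}
The function $f_y$ interpolates $y$, with $|f_y|\le1$ and $[f_y]_3\le CN^3$. By Theorem~\ref{thm:rep},
\begin{equation}\label{eq:KN}
\pn{f_y}L\le K_N:=CN^{s_L}\ell_L(N)^{10},
\end{equation}
where we take $C\ge1$.

Conversely, suppose every $y$ is fitted within $1/4$ by some $f\in K\B_L$. Given a Gaussian vector $g$ indexed by $\G_j^\circ$, take $y=\operatorname{sign}g$ on $\G_j^\circ$ and $y=0$ on $\G_{j-1}$. Then $y\,\Delta_jf\ge1/2$ at every point of $\G_j^\circ$, so $\langle g,\Delta_jf\rangle\ge\|g\|_1/2$. Taking expectations gives $Kw_L(j)\ge cN^2$, and Theorem~\ref{thm:width} gives $K\ge cN^{s_L}(\log N)^{-5}$. Also, $160K\ge\|\Delta_jf\|_1\ge cN^2$ by \eqref{eq:sparse}.

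\medskip\noindent\textbf{Part (b), lower bound.}
By the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy09}, there are $e^{cN^2}$ sign vectors $y$ whose functions $f_y$ are $c$-separated in $L^1(\Omega)$. With \eqref{eq:KN}, this gives $\Ent(c/K_N,\B_L,L^1)\ge cN^2$. Let $N$ be the largest power of two with
\[
N^{s_L}\le c'\eps^{-1}\ell_L(1/\eps)^{-10},
\]
where $c'$ is small. For $\eps$ below an absolute constant, $2\le N\le1/\eps$ and $c/K_N\ge\eps$. Since $p_L\le1$, we get $N^2\ge c\,\eps^{-p_L}\ell_L(1/\eps)^{-10}$.

\medskip\noindent\textbf{Part (b), upper bound.}
It suffices to cover $\NN_L$ in $L^\infty$. By Bronshtein's theorem \cite{Bro76}, the convex $1$-Lipschitz functions on $\Omega$ that are bounded by $1$ have $L^\infty$ entropy at most $C/\eps$. Lemma~\ref{lem:dc} then gives the first bound.

For the second, let $j=\lceil\log_2(1/\eps)\rceil$ and $i=\lfloor j/s_L\rfloor$. Record the values of $f$ on $\G_i$, rounded down to multiples of $\eps$. For $i<k\le j$, record a ball containing $\Delta_kf$ from a minimal $\ell_\infty$ cover of radius $\eps/j$. By \eqref{eq:recon}, two functions with the same record differ by at most $3\eps$ on $\G_j$, and hence by at most $5\eps$ on $\Omega$. By Lemma~\ref{lem:linf} and Theorem~\ref{thm:width}, the logarithm of the number of records is at most
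\[
Cj4^i+\frac{Cj^2}\eps\sum_{k=i+1}^jw_L(k)\le Cj^8\big(2^{2j/s_L}+2^{j-\gamma_Lj/s_L}\big)\le Cj^8\eps^{-p_L}.
\]
Replacing $\eps$ by $\eps/5$ completes the proof. \qed

\subsection{Proofs of Theorem~\ref{thm:holder} and Corollary~\ref{cor:sat}}
Let $f\in\mathcal C^\alpha$. Truncating the series of Lemma~\ref{lem:LP} at level $J$ gives error at most $C_\alpha2^{-J\alpha}$. Let $J$ be the least integer for which this is at most $\eps$. Theorem~\ref{thm:rep} yields
\begin{equation}\label{eq:up}
K_{L,\alpha}(\eps)\le C\sum_{j=0}^J2^{j(s_L-\alpha)}(1+\gamma_Lj)^{10},\qquad2^J\le C_\alpha\eps^{-1/\alpha}.
\end{equation}
This gives the upper bound for $\alpha<s_L$. For $\alpha>s_L$, the full series converges and bounds $\pn fL$.

For the lower bound, note that $cN^{-\alpha}f_y\in\mathcal C^\alpha$. Let $N$ be the largest power of two with $cN^{-\alpha}\ge4\eps$. Theorem~\ref{thm:ent}(a) gives
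\begin{equation}\label{eq:low}
K_{L,\alpha}(\eps)\ge c\max\{N^{2-\alpha},\ N^{s_L-\alpha}(\log N)^{-5}\},\qquad N\asymp\eps^{-1/\alpha}.
\end{equation}
This proves Theorem~\ref{thm:holder}.

If $L\ge\log_2\log(1/\eps)$, then $\gamma_L\log(1/\eps)\le1$. Thus $\ell_L(1/\eps)\le2$, $\eps^{-p_L}\ge c/\eps$ and $\gamma_LJ\le C_\alpha$. The two relations in Corollary~\ref{cor:sat} follow from Theorem~\ref{thm:ent}(b), \eqref{eq:up} and \eqref{eq:low}, because the sum in \eqref{eq:up} is then dominated by a geometric one. Conversely, by Theorem~\ref{thm:ent}(b) or \eqref{eq:low}, either relation forces $\gamma_L\log(1/\eps)=O(\log\log(1/\eps))$. Since $\gamma_L\ge2^{-L-1}$, the bound on $L$ follows. \qed

\subsection{Proofs of Corollary~\ref{cor:reg} and Remark~\ref{rem:surface}}
Least squares over a finite class $\mathcal F$ of functions bounded by $1$ has risk at most
\[
C\min_{g\in\mathcal F}\|g-f\|_{L^2}^2+C(1+\log|\mathcal F|)/n
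\]
when $|f|\le1$ \cite[Lemma 4]{SH20}. Take for $\mathcal F$ a minimal $\eps$-net of $\B_L$ in $L^\infty$ with $\eps=cn^{-1/(2+p_L)}$. Theorem~\ref{thm:ent}(b) gives the upper bound.

For the lower bound, let $N$ be the least power of two with $N^{2s_L+2}\ge n$, and consider the functions $f_y/K_N\in\B_L$ with $y\in\{\pm1\}^{\G_j}$. Changing one sign changes the function by a bump whose squared $L^2$ norm lies between $cK_N^{-2}N^{-2}$ and $4K_N^{-2}N^{-2}$. The corresponding Kullback--Leibler divergence is at most $2nK_N^{-2}N^{-2}\le2$. The bumps have disjoint supports, so Assouad's lemma \cite[Theorem 2.12]{Tsy09} bounds the minimax risk below by $cK_N^{-2}$. Since $s_L/(s_L+1)=2/(2+p_L)$, Corollary~\ref{cor:reg} follows.

In the setting of Remark~\ref{rem:surface}, the constructions remain valid because a network may ignore the extra inputs. For the other direction, divide $\Phi$ by a constant so that each $\Phi_k$ and its two convex parts are $1$-Lipschitz and bounded by $1$ on $\Omega$. By homogeneity, this changes every $\NN_L$ by at most that constant factor. Lemmas~\ref{lem:dc} and~\ref{lem:rec} then hold with the same proofs.

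Only the case $L=1$ of Theorem~\ref{thm:width} used that $\NN_0$ is affine. For this case, the set $A=\{\Delta_j\sigma(u):u\in\NN_0\}$ satisfies $\|a\|_2^2\le\|a\|_1\|a\|_\infty\le160\cdot2^{-j}$. Since $\NN_0$ is finite-dimensional, $\Ent(t,A,\ell_2)\le C_\Phi j$ for $t\ge4^{-j}$. Now \eqref{eq:SD} gives $w_1(j)\le C_\Phi\sqrt j\,2^{-j/2}$, as required. \qed

\section{Conclusion}
For ReLU networks with two inputs and unrestricted width, one more hidden layer changes the excess exponent of the path norm from $\gamma$ to $\gamma/(2+2\gamma)$. This law determines the exponents of interpolation, entropy, H\"older approximation and regression at every depth. It also shows that about $\log_2\log(1/\eps)$ layers are necessary and sufficient to reach the entropy and the H\"older approximation rates of unlimited depth.

Below that depth our bounds differ by logarithmic factors, and they do not decide the endpoint $\alpha=s_L$ of Theorem~\ref{thm:holder}. We have not tried to minimize the width. Finally, networks of unlimited depth and unit path norm have the same order of entropy as convex Lipschitz functions. We do not know whether every such function on the square is a limit of networks with uniformly bounded path norm.

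\end{document}
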